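# Quantum Dynamic Programming for Power Utility in Incomplete Markets: A Superpolynomial Black-Box Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a complete market, the optimal value for power utility is a function of one expectation, and a quantum computer improves on Monte Carlo only quadratically. We show that incomplete markets are different. We take a diffusion market with a fixed set of hedgeable shocks, no trading constraints and no intermediate consumption. Accumulated interest and squared risk premia are assumed to form a bounded, $\Lambda$-Lipschitz functional of $p$ Brownian motions, given as a black box. For a fixed bound and fixed risk aversion, a quantum algorithm finds the logarithm of the indirect utility factor to within $\varepsilon$. It uses $\varepsilon^{-C}(\log(p\Lambda/\varepsilon))^{C\log\log(1/\varepsilon)}$ path evaluations and polynomially many gates. For every power utility other than the logarithm, there are such markets with $k$ Gaussian state variables, $p=2$ and $\Lambda=k^3$ in which any classical randomized algorithm needs $k^{c\log\log(1/\varepsilon)}$ evaluations, for $1/k\le\varepsilon\le\varepsilon_0$. At accuracy $1/k$ the black-box problem therefore takes polynomial time on a quantum computer and superpolynomial time on a classical one.

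Classification codes from Journal of Economic Literature: C61, C63, G11.

Key words: dynamic programming, incomplete markets, quadratic backward equation, quantum algorithm, query complexity, martingale paraproduct.

---

We ask what it costs to solve the dynamic portfolio problem when there are many state variables and no closed form. Tenney [25] reduced the power utility problem to a non-linear equation and solved it when risk premia are linear, and the interest rate quadratic, in a Gaussian state. We keep his equation, but take the interest rate and risk premia to be bounded functions that we can only evaluate. The equation has a term quadratic in the gradient. When only part of the state risk can be hedged, no power transformation removes this term in general.

We show that this term separates quantum from classical computation. Fix the risk aversion and the bound on the coefficients. At a fixed small accuracy, the number of paths a quantum algorithm must evaluate is polylogarithmic in the number of Brownian motions and the Lipschitz constant of the problem (Theorem 1). A classical algorithm can need a power of the Lipschitz constant, and the power grows without bound as the accuracy improves (Theorem 3). Both statements concern the black-box model in which Monte Carlo methods and their quantum versions are usually analyzed.

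Merton [18] set up the continuous time problem. Closed forms in dynamic environments were found by Tenney [25], Kim and Omberg [15] and Liu [17]. Zariphopoulou [27] linearized the equation for one factor with constant correlation. In complete markets, the method of Cox and Huang [7] turns the problem into a single expectation, and Detemple, Garcia and Rindisbacher [8] built a Monte Carlo method on it. In incomplete markets one obtains a quadratic backward equation, as in Hu, Imkeller and Müller [12].

Several classical methods treat such problems without a grid. Multilevel Picard iteration has polynomial cost for heat equations with a Lipschitz gradient non-linearity [13]. Our non-linearity is quadratic, and we allow a large gradient. Recursive gradient methods for multistage programs [6], [28] have a cost exponential in a power of $1/\varepsilon$. Multilevel methods for nested expectations are developed in [23].

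On the quantum side, amplitude estimation [5], [19] gives a quadratic gain for a mean, and this is optimal [21]. The gains known for optimal stopping [9], non-linear Monte Carlo [4] and rollout planning [24] are also polynomial. The algorithm of Rebentrost and Lloyd [22] concerns a one-period mean-variance problem stored in quantum memory. Superpolynomial separations are known for problems designed for the purpose, such as recursive Fourier sampling [3] and Forrelation [1]. We know of no earlier one for dynamic portfolio choice or for quadratic backward equations.

Our proof borrows a tree expansion of the kind studied by Friz, Gatheral and Radoičić [10], the interpolation method of Barvinok [2], and singular value amplification [11]. Its central step is to implement a martingale paraproduct as a quantum circuit, through the Rademacher–Menshov splitting of time. This lets the circuit multiply and sum martingale increments over $N$ dates at a cost polylogarithmic in $N$, without estimating any one of them.

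## 1 Economic Framework

The horizon is $1$. The $p$-dimensional Brownian motion $w=(w^h,w^u)$ has hedgeable components $w^h$ and unhedgeable components $w^u$. The $k\times1$ state vector follows
$$dY=\mu(Y,t)\,dt+S(t)\,dw .$$
Here $S=(S^h,S^u)$ has bounded variation, and $\mu$ is Lipschitz in $Y$ with $\mu(0,\cdot)$ bounded. The interest rate $r(Y,t)$ is bounded. The risk premium $\lambda(Y,t)$ on $w^h$ is bounded and Lipschitz in $Y$.

The assets span $w^h$, so wealth obeys
$$dW/W=r\,dt+\pi'(\lambda\,dt+dw^h),$$
where $\pi$ is any progressively measurable process with $\int|\pi|^2dt<\infty$. The investor maximizes $E[W_1^\gamma/\gamma]$ with $\gamma<1$ and $\gamma\ne0$. We put $\rho=1-\gamma$ and $\bar\theta=\max(1,1/\rho)$. The optimal value is $fW_0^\gamma/\gamma$, and our target is $v=\log f$. Thus $v/\gamma$ is the logarithm of the certainty equivalent return.

As in [25], we absorb the risk premium into the drift. Let $\tilde Y(w)$ be the pathwise solution of $d\tilde Y=(\mu+\frac\gamma\rho S^h\lambda)\,dt+S\,dw$ with $\tilde Y_0=Y_0$, and put
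$$\xi(w)=\int_0^1V(\tilde Y_t,t)\,dt,\qquad V=\gamma\Big(r+\frac{|\lambda|^2}{2\rho}\Big).$$
We assume that, for some $K>0$ and $\Lambda\ge1$,
$$|\xi|\le K,\qquad |\xi(w)-\xi(\bar w)|\le\Lambda\sup_t|w_t-\bar w_t|. \tag{1}$$
If $V$ is Lipschitz in $Y$, Gronwall's inequality gives (1). The resulting $\Lambda$ is linear in the Lipschitz constant of $V$ and in the size and variation of $S$. It is exponential in the Lipschitz constant of the drift.

Let $\Theta$ be diagonal, with entries $1/\rho$ on $w^h$ and $1$ on $w^u$. For bounded $\xi$, the equation
$$dy=-\tfrac12Z'\Theta Z\,dt+Z'dw,\qquad y_1=\xi, \tag{2}$$
has a unique solution with $y$ bounded, and $\int Z'dw$ is a BMO martingale [16], [12]. We write $\mathcal V(\xi)=y_0$. Theorem 4 in the appendix shows that $v=\mathcal V(\xi)$. In a complete market this is $\rho\log Ee^{\xi/\rho}$, which $O(\varepsilon^{-2})$ paths estimate in any dimension.

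An *evaluation* returns $\xi$ on a chosen polygonal path. It is the work done on one path in a Monte Carlo method. A quantum evaluation is the unitary map $|w\rangle|b\rangle\mapsto|w\rangle|b\oplus\xi(w)\rangle$, with $\xi$ rounded toward zero to $O(\log(1/\varepsilon))$ bits. Gates act on one or two qubits. Throughout, $0<\varepsilon<1/20$, and $c,C$ are positive constants depending only on $\gamma$ and $K$.

We need one piece of notation. Let $x_1,\dots,x_N$ be independent, let $E_s$ condition on the first $s$ of them, and let $0<\theta_s\le\bar\theta$. The *iterated mean* of a bounded function $g(x)$ is $M(g)=v_0$, where
$$v_N=g,\qquad v_{s-1}=\theta_s^{-1}\log E_{s-1}e^{\theta_sv_s}. \tag{3}$$
Recursions of this type appear in [20]. The Gibbs variational principle and backward induction give
$$M(g)=\max_Q\Big\{E^Qg-\sum_sH_s/\theta_s\Big\}, \tag{4}$$
where $H_s$ is the $Q$-expected relative entropy of the conditional law of $x_s$. The maximizer has conditional densities $e^{\theta_s(v_s-v_{s-1})}$. In particular, $M$ is 1-Lipschitz in the supremum norm.

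## 2 Solving the Dynamic Programming Equation with a Quantum Computer

**Theorem 1** *Under (1), there is a quantum algorithm that returns $v$ to within $\varepsilon$ with probability at least $2/3$. It uses at most*
$$\varepsilon^{-C}\big(\log(p\Lambda/\varepsilon)\big)^{C\log\log(1/\varepsilon)}$$
*evaluations and $(p\Lambda/\varepsilon)^C$ other gates. If $288\,\bar\theta K\le1$, the factor $\varepsilon^{-C}$ can be replaced by $\varepsilon^{-1}$.*

Theorem 4 approximates $v$ by an iterated mean over $N\le(p\Lambda/\varepsilon)^C$ random signs. Theorem 1 therefore follows from the next result, which needs no regularity at all.

**Theorem 2** *Let $\omega$ be uniform on $\{\pm1\}^N$, let the exponents $0<\theta_s\le\bar\theta$ be known, and let $|g(\omega)|\le K$. There is a quantum algorithm that returns $M(g)$ to within $\varepsilon$ with probability at least $2/3$. It uses at most $\varepsilon^{-C}(\log(N/\varepsilon))^{C\log\log(1/\varepsilon)}$ evaluations of $g$ and $(N/\varepsilon)^C$ other gates. If $288\,\bar\theta K\le1$, the factor $\varepsilon^{-C}$ can be replaced by $\varepsilon^{-1}$.*

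We first write $M(g)$ as a short sum over trees. We then build a circuit for each tree.

### 2.1 A Summable Expansion

Put $F(z)=M(zg)$, and let $F_j$ be its Taylor coefficients at $0$. The Taylor series need not converge at $z=1$, but it can be summed there at a rate independent of $N$. The first lemma is a complex, discrete version of the small-data estimate for quadratic backward equations [26].

**Lemma 1** *$F$ extends analytically to the strip $|\operatorname{Im}z|<\beta=1/(10\bar\theta K)$, where $|F(z)|\le3K|z|$.*

Proof.

Fix a real $x$, and let $Q$ be the maximizer in (4) for $xg$. For real $z$, substitution in (3) gives $F(z)=F(x)+u_0$, where
$$u_N=(z-x)g,\qquad u_{s-1}=\theta_s^{-1}\log E^Q_{s-1}e^{\theta_su_s}.$$
Now let $z$ be complex, with $b:=K|z-x|<1/(10\bar\theta)$. We show by backward induction that the recursion makes sense with the principal logarithm, and that
$$\Phi(u_s)\le\Phi(b),\qquad\text{where }\Phi(u)=|u|+2\bar\theta|u|^2 .$$

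The hypothesis at $s$ gives $|u_s|\le2b$. Let $m=E^Q_{s-1}u_s$ and $\sigma^2=E^Q_{s-1}|u_s-m|^2\le4b^2$. Since $|\theta_s(u_s-m)|\le0.4$, we have
$$|E^Q_{s-1}e^{\theta_s(u_s-m)}-1|\le0.6\,\theta_s^2\sigma^2\le0.024 .$$
Hence $u_{s-1}$ is defined, and $|u_{s-1}-m|\le\bar\theta\sigma^2$. It follows that
$$|u_{s-1}|^2\le|m|^2+\bar\theta\sigma^2(4b+4\bar\theta b^2)\le|m|^2+\sigma^2/2 .$$
Therefore
$$\Phi(u_{s-1})\le|m|+2\bar\theta(|m|^2+\sigma^2)\le E^Q_{s-1}\Phi(u_s),$$
which completes the induction.

So $F$ extends analytically to the disc of radius $\beta$ about each real $x$, with $|F(z)-F(x)|\le2K|z-x|$. These extensions agree on the real axis, and hence on their overlaps. Take $x=\operatorname{Re}z$ and use $|F(x)|\le K|x|$.

QED.

**Lemma 2** *For each $n$ there are explicit weights $\kappa_j\in[0,1]$, not depending on $g$, such that*
$$\Big|M(g)-\sum_{j=1}^n\kappa_jF_j\Big|\le Ce^{-n/C}.$$

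Proof.

The function $\chi(\zeta)=\frac{2\beta}\pi\log\frac{1+\zeta}{1-\zeta}$ maps the unit disc onto the strip. Its Taylor coefficients are nonnegative, $\chi(0)=0$, and $\chi(\zeta_0)=1$ at $\zeta_0=\tanh(\pi/4\beta)$.

On the circle $|\zeta|=\sqrt{\zeta_0}$, Lemma 1 gives $|F\circ\chi|\le3K\chi(\sqrt{\zeta_0})$. By Cauchy's estimate, the Taylor polynomial of $F\circ\chi$ of degree $n$, evaluated at $\zeta_0$, is within $C\zeta_0^{n/2}$ of $F(1)$. That value is $\sum_{j\le n}\kappa_jF_j$, where $\kappa_j$ is the degree $n$ Taylor polynomial of $\chi^j$ at $\zeta_0$. Finally, $0\le\kappa_j\le\chi(\zeta_0)^j=1$.

QED.

We now identify $F_j$. For a function $X(\omega)$, define
$$D_sX=E_{s-1}[\omega_sX],\qquad \Delta_s=E_s-E_{s-1},\qquad\Delta_0=E_0 .$$
Then $\Delta_sX=\omega_sD_sX$ for $s\ge1$. In (3), with terminal value $zg$, put $c_s=D_sv_s$. Then
$$v_s-v_{s-1}=c_s\omega_s-\theta_s^{-1}\log\cosh(\theta_sc_s).$$
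Summing over $s$ shows that $X=v_0+\sum_sc_s\omega_s$ satisfies
$$X=zg+\sum_s\theta_s^{-1}\log\cosh(\theta_sD_sX),\qquad F(z)=EX. \tag{5}$$
Write $\log\cosh x=\sum_{m\ge2}a_mx^m$. The product formula for $\cosh$ gives $|a_m|\le1/2$.

Consider ordered rooted trees in which every internal vertex has at least two children. Fewer than $6^j$ of them have $j$ leaves, since they are counted by the little Schröder numbers. For the one-leaf tree put $X_\tau=g$. If the root of $\tau$ has subtrees $\tau_1,\dots,\tau_m$, put
$$X_\tau=\sum_s\theta_s^{m-1}\prod_{i=1}^mD_sX_{\tau_i}. \tag{6}$$
Let $|\tau|$ be the number of leaves, and let $a(\tau)$ be the product of the coefficients $a_m$ over the internal vertices. Comparing powers of $z$ in (5) gives
$$F_j=\sum_{|\tau|=j}a(\tau)\,EX_\tau,\qquad|a(\tau)|\le1. \tag{7}$$

### 2.2 Martingale Operations as Circuits

We identify $\mathcal H=L^2(\{\pm1\}^N)$ with the state space of $N$ qubits by $\varphi\mapsto2^{-N/2}\sum_\omega\varphi(\omega)|\omega\rangle$.

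A circuit *encodes* a linear map $A$ if $A$ is obtained by starting its auxiliary input qubits at $0$, running it, and projecting its auxiliary output qubits on $0$. It encodes $A$ *with error $e$* if the map it encodes is within $e$ of $A$ in operator norm. Adjoints are encoded by reversing circuits. Products of contractions are encoded by concatenating circuits, and their errors add. We use two published facts.

* *Amplification* (Gilyén, Su, Low and Wiebe [11], Theorem 30 of the arXiv version). If a circuit encodes $A$, $\nu>1$ and $\|\nu A\|\le3/4$, then $\nu A$ is encoded with error $\delta$ by $O(\nu\log(\nu/\delta))$ uses of the circuit and its inverse. Each use needs a further number of gates linear in the number of auxiliary qubits.
* *Estimation* (Brassard, Høyer, Mosca and Tapp [5], applied to the Hadamard test). The real part of a matrix entry of an encoded map can be found to within $\eta$, with failure probability $\delta$, by $O(\eta^{-1}\log(1/\delta))$ controlled uses of the circuit and its inverse.

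Adjoin a date register with basis $|0\rangle,\dots,|N\rangle$. For an interval $I$ of dates, let $\Delta_I=\sum_{s\in I}\Delta_s$. For a family $\mathcal I=(I_t)$ of disjoint, possibly empty intervals, let
$$J_{\mathcal I}\varphi=\sum_t|t\rangle\otimes\Delta_{I_t}\varphi .$$
This contraction is encoded exactly with $\mathrm{poly}(N)$ gates and no evaluations. Indeed, Hadamard gates send $\prod_{i\in T}\omega_i$ to the basis state $|T\rangle$, and $\Delta_s$ selects the sets $T$ with largest element $s$. So we apply Hadamard gates, write the appropriate $t$ in the date register, set a flag if there is none, and undo the Hadamard gates. The same device encodes $\bigoplus_tE_t$, $\bigoplus_t(1-E_t)$ and $R_\theta/\bar\theta$, where $R_\theta=\sum_s\theta_s\Delta_s$.

To a real function $X$ we attach three operators:
$$A_X=\bigoplus_tA_X^t,\qquad A_X^t\varphi=(E_t\varphi)(X-E_tX),$$
$$R_X\varphi=\sum_{s\ge1}(D_sX)\,\Delta_s\varphi,\qquad \Pi_X\varphi=\sum_{s\ge1}(\Delta_sX)\,E_{s-1}\varphi .$$
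The last is the martingale paraproduct. Direct calculation gives
$$\|A_X\|^2=\max_{t,\omega}E_t\sum_{s>t}(D_sX)^2,$$
$$D_s(R_X\varphi)=D_sX\,D_s\varphi,\qquad \Pi_X^*\varphi=\sum_sD_sX\,D_s\varphi. \tag{8}$$
Let $L$ be the least power of two with $L\ge8$ and $2^L>N$.

**Lemma 3** *We have $\|R_X\|\le\|A_X\|$ and $\|\Pi_X\|\le2\|A_X\|$. Suppose that $\|A_X\|\le\alpha$, and that a circuit encodes $A_X/\alpha$ with error $e\le1/L$. Then one use of it encodes $R_X/\alpha$ with error $e$, and $O(L\log(L/\delta))$ uses encode $\Pi_X/(4\alpha)$ with error $Le+\delta$.*

Proof.

Let $Z_0=\bigoplus_t\omega_{t+1}$, a date-controlled sign change, and let $\mathcal I$ consist of the singletons $I_t=\{t+1\}$. Then
$$R_X=\sum_s\Delta_sA_X^{s-1}\omega_s\Delta_s=J_{\mathcal I}^*A_XZ_0J_{\mathcal I}.$$
This proves both claims about $R_X$.

The bound on $\Pi_X$ is the Carleson embedding theorem. Put $m_t=\max_{u\le t}|E_u\varphi|^2$ and $m_{-1}=0$. By orthogonality, summation by parts and Doob's inequality,
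$$\|\Pi_X\varphi\|^2\le E\sum_t(m_t-m_{t-1})\sum_{s>t}(D_sX)^2\le\|A_X\|^2Em_N\le4\|A_X\|^2\|\varphi\|^2 .$$

To encode $\Pi_X$, write
$$\Pi_X\varphi=\sum_{0\le u<s\le N}(\Delta_sX)(\Delta_u\varphi).$$
Group the pairs $(u,s)$ by the highest binary digit $i$ at which they differ. For such a pair there is a unique odd multiple $a$ of $2^i$ with
$$u\in I_{a-1}:=[a-2^i,a),\qquad s\in I'_{a-1}:=[a,a+2^i)\cap[0,N].$$
Conversely, every pair in $I_{a-1}\times I'_{a-1}$ belongs to group $i$. Since $\Delta_{I_{a-1}}\varphi$ is known at date $a-1$, these pairs contribute $\Delta_{I'_{a-1}}A_X^{a-1}\Delta_{I_{a-1}}\varphi$.

For fixed $i$, the intervals $I_{a-1}$ form a disjoint family $\mathcal I_i$, and the intervals $I'_{a-1}$ form a disjoint family $\mathcal I_i'$. Hence
$$\Pi_X=\sum_{i=0}^{L-1}J_{\mathcal I_i'}^*\,A_X\,J_{\mathcal I_i}. \tag{9}$$
Put the index $i$ in uniform superposition, apply the $i$th term, and project $i$ back on the uniform superposition. With one use of the given circuit, this encodes a map $A'$ within $e$ of $\Pi_X/(L\alpha)$. By the Carleson bound,
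$$\|(L/4)A'\|\le1/2+Le/4\le3/4 .$$
Amplification with $\nu=L/4$ finishes the proof.

QED.

The amplification matters. Without it, each vertex of a tree would cost a factor $L$ in precision. With it, the factor is paid only on the smaller branches.

### 2.3 Evaluating the Trees

Proof of Theorem 2.

Choose $n=\lceil C\log(1/\varepsilon)\rceil$, so that the error in Lemma 2 is at most $\varepsilon/2$. Define $\alpha(\tau)=K$ for one leaf, and
$$\alpha(\tau)=4\bar\theta^{m-1}\prod_i\alpha(\tau_i)$$
otherwise. Then $\alpha(\tau)\le(4\bar\theta K)^{|\tau|}$. Fix $\delta>0$, and let $B=O(L\log(L/\delta))$ be the number of uses in Lemma 3.

We claim that, for $j=|\tau|\le n$, we have $\|A_{X_\tau}\|\le\alpha(\tau)$, and $A_{X_\tau}/\alpha(\tau)$ is encoded with
$$\text{at most }\ 2jB^{\log_2j}\ \text{ evaluations and error at most }\ (j-1)L^{\log_2j}\delta. \tag{10}$$
We will take $\delta$ small enough that all these errors are below $1/L$.

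For one leaf, $A_g^t=(1-E_t)\,g\,E_t$, where $g$ acts by multiplication. Multiplication by $g/K$ is encoded with two evaluations: compute $g$, rotate an auxiliary qubit, and uncompute $g$.

Otherwise, (6) is symmetric in the subtrees, so we may let $\tau_1$ have the most leaves. Write $X_i=X_{\tau_i}$. By (8), $X_\tau=TX_1$, where
$$T=\Pi_{X_2}^*R_{X_3}\cdots R_{X_m}R_\theta^{m-1}.$$
This operator has the form $T\varphi=\sum_sb_sD_s\varphi$, with $b_s$ known at date $s-1$. Consequently
$$TA_{X_1}^t\varphi=(E_t\varphi)\sum_{s>t}b_sD_sX_1 .$$
The omitted terms, with $s\le t$, are known at date $t$. Therefore
$$A^t_{X_\tau}=(1-E_t)\,T\,A^t_{X_1},\qquad EX_\tau=\langle1,TA^0_{X_1}1\rangle. \tag{11}$$

Lemma 3 now gives the norm bound and an encoding. The encoding uses the circuit for $\tau_2$ at most $B$ times, and each of the other circuits once. It multiplies the error for $\tau_2$ by $L$, adds the other errors, and adds $\delta$. Since $|\tau_2|\le j/2$, both bounds in (10) follow by induction.

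By (11), $EX_\tau/\alpha(\tau)$ is a matrix entry of a map encoded within the same bounds. For one leaf it is an entry of multiplication by $g/K$. For each tree with $j\le n$ leaves, we estimate $EX_\tau$ to within $12^{-j}\varepsilon/2$, with failure probability $6^{-n}/10$. If $\alpha(\tau)$ is below this tolerance, we use the estimate $0$. By (7) and Lemma 2, the weighted sum of the estimates is within $\varepsilon$ of $M(g)$ with probability at least $2/3$.

For the encoding errors to be at most half of each tolerance, it suffices to take $\log(1/\delta)=C(n+\log n\log L)$. Then $B\le(\log(N/\varepsilon))^C$. The total number of evaluations is at most
$$C\sum_{j\le n}6^j\cdot\frac{12^j(4\bar\theta K)^j}{\varepsilon}\cdot n\cdot2jB^{\log_2j}\le\frac{\max(1,288\,\bar\theta K)^n}{\varepsilon}\,\big(\log(N/\varepsilon)\big)^{C\log\log(1/\varepsilon)} .$$
This is the stated bound. Each evaluation is accompanied by $\mathrm{poly}(N/\varepsilon)$ gates, and there are $\mathrm{poly}(1/\varepsilon)$ trees. The last factor above is at most $\exp(C(\log\log(N/\varepsilon))^2)$, so the gate count is polynomial.

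QED.

The only unknown in the formula for the optimal weights, equation (12) of [25], is the vector $f_Y/f$. With one more derivative, we can compute it too.

**Corollary** *Write $\xi_x$ for the functional with initial state $x$, and allow $x$ as an input to an evaluation. Suppose that each $\xi_x$ satisfies (1), and that the first and second derivatives of $\xi_x(w)$ in $x$ are bounded by $\Lambda$. Then $f_Y/f$ at a given state can be computed to within $\varepsilon$, with probability $2/3$, using $(kp\Lambda/\varepsilon)^C$ quantum evaluations and gates.*

Proof.

Let $\eta$ be a partial derivative of $\xi=\xi_x$, and let $Q$ be the measure under which $w$ has drift $\Theta Z$. Subtract the solutions of (2) for $\xi+z\eta$ and for $\xi$. Under $Q$, the difference $\hat y$ is bounded and has drift $-\frac12\hat Z'\Theta\hat Z$. So $\hat y$ is a supermartingale and $e^{\bar\theta\hat y}$ is a submartingale. With Hoeffding's lemma, this gives
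$$0\le\mathcal V(\xi+z\eta)-\mathcal V(\xi)-zE^Q\eta\le\bar\theta z^2\Lambda^2/2 .$$
Moving the corresponding coordinate of $x$ by $z$ changes $\xi$ by $z\eta$, up to $\Lambda z^2/2$. Hence the partial derivative of $\log f$ exists, and a difference quotient with step $z$ approximates it to within $\bar\theta\Lambda^2|z|$. Take $z=\varepsilon/(2k\bar\theta\Lambda^2)$, apply Theorem 1 with accuracy $\varepsilon z/(4k)$, and use medians to reduce the failure probability.

QED.

## 3 Limits of Classical Simulation

The lower bound holds in a small part of Tenney's framework. The state is Gaussian and driftless, there is one risky asset, and the risk premium is zero. Only the interest rate departs from his assumptions.

**Theorem 3** *Fix $\gamma<1$ with $\gamma\neq0$, and $K>0$. There are $c,\varepsilon_0>0$ with the following property. Whenever $1/k\le\varepsilon\le\varepsilon_0$, there is a family of markets with $k$ state variables, $p=2$ and $\mu=\lambda=0$. They differ only in $r$, and they satisfy (1) with $\Lambda=k^3$. Any classical randomized algorithm that finds $v$ to within $\varepsilon$, with probability at least $2/3$ in each of them, makes at least*
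$$k^{c\log\log(1/\varepsilon)}$$
*evaluations in the worst case. This remains true if it may also evaluate $r$ at arbitrary points.*

Proof.

We build hard functions of signs, show that they are hard, and then turn them into interest rates. A sign is *hedgeable* if its exponent in (3) is $1/\rho$, and *unhedgeable* if its exponent is $1$.

*Blocks.* Let $q\ge16$ be a power of two, and let $\ell=q^3$. A block consists of $\ell^2$ pairs $z_i=(z_i^+,z_i^-)$, followed by $\log_2(4\ell)$ further signs that we read as a label. The signs $z_i^+$ are hedgeable, and all the others are unhedgeable.

A block has a type $\sigma\in\{+,-\}$. To each history $z_{<i}$ it attaches an independent fair sign $b(z_{<i})$. These define the walk
$$\Sigma(z)=\sum_ib(z_{<i})\,z_i^\sigma .$$
Let $\bar\Sigma$ be $\Sigma$ truncated to $[-\ell,\ell]$. An *exit* is a sequence $z$ together with a label. Independently for each $z$, a uniformly random set of $2\ell+\bar\Sigma(z)$ of its $4\ell$ exits is given type $+$. The rest are given type $-$.

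Start with a block of height $d$ and uniformly random type. Each exit of a block of height $i>1$ leads to a new block of height $i-1$, with the type of that exit and fresh randomness. The exits at height one are the leaves, which have height zero. At a leaf of type $\sigma$, put $g=\log(1+\sigma\delta_0)$, where $\delta_0=\min(K,1)/4$. The construction uses at most $3dq^6$ signs.

*The value reveals the type.* We claim that, at the start of any block of height $i$ and type $\sigma$, the recursion (3) has
$$e^{v}=\Gamma_i(1+\sigma\delta_i),$$
with nonrandom $\Gamma_i>0$ and $|\delta_i|\le\delta_0$. This holds at the leaves. Suppose it holds at height $i$, and consider a block of height $i+1$.

Averaging over the label gives $\Gamma_i(1+\delta_i\zeta)$, where $\zeta=\bar\Sigma/(2\ell)$. Whatever the signs $b$, the walk $\Sigma$ is a simple random walk, so the value at any earlier date depends only on the date and the position of the walk.

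If the type is $-$, only unhedgeable signs move the walk. The initial value is then $\Gamma_iE(1+\delta_i\zeta)=\Gamma_i$. If the type is $+$, only hedgeable signs move it, and the initial value is $\Gamma_i\Xi$, where
$$\Xi=\big(E(1+\delta_i\zeta)^{1/\rho}\big)^\rho .$$

The variable $\zeta$ is symmetric and $|\zeta|\le1/2$. Using $\min(x^2,1)\ge x^2-x^4/4$ with $x=\Sigma/\ell$, we get $E\zeta^2\ge1/16$. Since $\rho\ne1$, Taylor's theorem gives $c\delta_i^2\le|\Xi-1|\le|\delta_i|/2$. The claim follows with $\delta_{i+1}=(\Xi-1)/(\Xi+1)$, and $|\delta_{i+1}|\ge c\delta_i^2$. Thus the two possible values of $M(g)$ differ by at least
$$2|\delta_d|\ge e^{-C2^d}. \tag{12}$$

*A few exits say little about a block.* Fix at most $q$ exits of a block, and an assignment of types to them. We claim that the probabilities of this assignment under $\sigma=+$ and under $\sigma=-$ have ratio between $e^{-4/q}$ and $e^{4/q}$.

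The sequences $z$ of these exits span a tree with fewer than $q$ branching vertices. Couple the signs $b^+$ and $b^-$ used for the two types as follows. At a vertex with the single child $z_i$, put $b^-=b^+z_i^+z_i^-$. Elsewhere put $b^-=b^+$. The two walks then take the same step except at branching vertices, so they end within $2q$ of each other along each of these sequences.

Given the signs, the probability of the assignment is a product of at most $q$ factors from sampling without replacement. The denominators are the same for the two types. Each numerator is at least $\ell-q\ge\ell/2$, and changes by at most $2q$. The ratio is therefore at most $(1+4q/\ell)^q\le e^{4/q}$, and the same holds for its reciprocal.

Consequently, given fewer than $q$ earlier answers from a block, the conditional laws $P_\pm$ of the next answer satisfy
$$P_\sigma\ge(1-8/q)P_+\qquad\text{for both }\sigma. \tag{13}$$

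*Descending through the heights.* Take any procedure that reads types at height $i-1$. We simulate it by one that reads only types at height $i$. Repeated questions are answered from memory. A new question about an exit of a block is treated as follows.

1. If this is the $q$th new question in the block, read the type of the block.
2. If the type of the block has been read, answer from the exact conditional law.
3. Otherwise, with probability $1-8/q$, answer from $P_+$. With probability $8/q$, read the type $\sigma$ and answer from $\frac q8(P_\sigma-(1-8/q)P_+)$, which is a probability law by (13).

Given the types at height $i$, distinct blocks are independent, and every answer has its correct conditional law. So the output has the same joint law with the root type as before. The expected number of reads is multiplied by at most $8/q+1/q$.

After $d$ such steps, a procedure that reads $T$ leaves becomes one that reads the root type with probability at most $(9/q)^dT$. When it does not read that type, it guesses it correctly with probability $1/2$. Success with probability $2/3$ therefore requires
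$$T\ge\tfrac13(q/9)^d. \tag{14}$$

*The market.* Put $d=\lfloor\frac12\log_2\log(1/\varepsilon)\rfloor$. Let $q$ be the largest power of two with $3dq^6\le k$. If $\varepsilon_0$ is small, then $k\ge1/\varepsilon_0$ is large, $q\ge9k^{1/7}$, and the gap in (12) exceeds $4\varepsilon$. Add unused signs to make exactly $k$.

Divide $[0,1/2]$ into $k$ equal slots. The state variable $Y^s$ starts at zero and moves only in slot $s$. There it follows $w^h$ if sign $s$ is hedgeable, and $w^u$ otherwise. Put $r=0$ up to time $1/2$. Afterwards put $r=2G(Y)/\gamma$, where
$$G(Y)=g(\operatorname{sign}Y)\,\min\big(1,\,k^3\min_s|Y^s|\big).$$
Then $\xi=G(Y_1)$. The function $G$ is continuous, and $|g|\le\min(K,1)/2$. Each $Y^s$ is 2-Lipschitz in $w$, so (1) holds with $\Lambda=k^3$. An evaluation of $\xi$ or of $r$ can be answered by reading one leaf.

In each slot, only one component of $w$ matters, and $e^{\theta_sy}$ is a martingale. Hence $v$ is the iterated mean of $G$ over the Gaussian variables $Y^s_1$. The iterated mean of $g(\operatorname{sign}Y)$ is $M(g)$. For either function, the maximizer in (4) has conditional densities at most $e^{\bar\theta}$. It thus gives the event $\min_s|Y^s_1|\le k^{-3}$ a probability at most $Ck^{-3/2}$. The two functions agree off this event, so
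$$|v-M(g)|\le Ck^{-3/2}\le\varepsilon .$$
An estimate of $v$ to within $\varepsilon$ therefore determines the root type. By (14), it needs at least $\frac13k^{d/7}$ evaluations.

QED.

The recursive construction is modeled on recursive Fourier sampling [3]. Here the hidden bit has an economic meaning. It records whether news about the future interest rate arrives through shocks that the investor can hedge.

## 4 Conclusion

For the markets of Theorem 3, at a fixed small accuracy, a quantum algorithm needs $(\log k)^{O(1)}$ path evaluations and a classical algorithm needs a power of $k$. At accuracy $1/k$, the quantum algorithm uses polynomially many evaluations and gates, while every classical algorithm needs $k^{c\log\log k}$ evaluations. No such gap exists in a complete market. The gap comes from the term that makes Tenney's equation non-linear.

These results have limits. The separation is in the black-box model, it concerns the optimal value, and it uses a Lipschitz constant that grows with the dimension. The constant $C$ in our proof grows exponentially with $\bar\theta K$, so we do not claim that the algorithm is practical. We have not treated trading constraints, consumption or unbounded coefficients.

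## A The Non-Linear Problem and Its Discretization

Part (a) below is the usual verification argument, compare [12]. We include it to cover a stochastic interest rate and both signs of $\gamma$. We use three standard facts about a continuous BMO martingale [14]. Its stochastic exponential is a martingale. The BMO property survives the corresponding change of measure. Its quadratic variation has a finite exponential moment of some positive order.

**Theorem 4** *(a) We have $v=\mathcal V(\xi)$.*

*(b) Under (1), there are $N\le(p\Lambda/\varepsilon)^C$, exponents $\theta_s\in\{1,1/\rho\}$, and polygonal paths $w^\omega$ for $\omega\in\{\pm1\}^N$, such that $g(\omega)=\xi(w^\omega)$ satisfies $|\mathcal V(\xi)-M(g)|\le\varepsilon$. The exponents and the map $\omega\mapsto w^\omega$ are computable in polynomial time without evaluating $\xi$.*

Proof.

(a) Let $\tilde w=w-\int(\frac\gamma\rho\lambda,0)\,dt$. It is a Brownian motion under an equivalent measure, and $Y=\tilde Y(\tilde w)$. So $w$ and $\tilde w$ generate the same filtration. Solve (2) with $\tilde w$ in place of $w$.

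Let $W^*$ be the wealth from $\pi^*=(\lambda+Z^h)/\rho$, with $W_0^*=1$. By Itô's formula, the process
$$R_t=(W_t^*)^\gamma\exp\Big(y_t-\int_0^tV\,ds\Big)$$
satisfies
$$dR/R=(\pi^*-\lambda)'dw^h+Z^{u\prime}dw^u .$$
It is a martingale by the BMO property. Since $R_1=(W_1^*)^\gamma$, we get $E(W_1^*)^\gamma=e^{y_0}$.

For any other wealth process with $W_0=1$,
$$d(W/W^*)=(W/W^*)(\pi-\pi^*)'\big(dw^h-(\pi^*-\lambda)\,dt\big).$$
This is a nonnegative local martingale under the measure with density $R_1/R_0$. Hence $E[(W_1^*)^{\gamma-1}(W_1-W_1^*)]\le0$, and concavity shows that $W^*$ is optimal.

(b) *Variational formula.* Let $Q$ have finite relative entropy $H$ with respect to Wiener measure $P$. By Girsanov's theorem, $w$ has a drift $\alpha$ under $Q$, and $H=H_h+H_u$, where $H_h=\frac12E^Q\int|\alpha^h|^2dt$ and $H_u$ is defined likewise. The exponential moment of $\int|Z|^2dt$ makes it $Q$-integrable. So (2) gives
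$$E^Q\xi-\mathcal V(\xi)=E^Q\int_0^1\big(Z'\alpha-\tfrac12Z'\Theta Z\big)\,dt .$$
It follows that
$$\mathcal V(\xi)=\max_Q\{E^Q\xi-\rho H_h-H_u\}, \tag{15}$$
with the maximum attained at $\alpha=\Theta Z$. The same identity with $\Theta=I$ shows that a bounded $\phi$ with $Ee^\phi=1$ has $E^Q\phi\le H$. If $\phi$ depends only on $w^h$, then $E^Q\phi\le H_h$, and similarly for $w^u$.

*Stability.* For a function bounded by $K$, the maximizers in (4) and (15) have entropy at most $2K\bar\theta$. For any event $O$, the entropy inequality gives
$$Q(O)\le\frac{H+\log2}{\log(1/P(O))}.$$
Call two functions bounded by $K$ *close* if they differ by at most $\varepsilon$ outside an event of probability $e^{-C/\varepsilon}$. For $C$ large enough, $\mathcal V$ and every iterated mean take values within $2\varepsilon$ of each other on close functions.

*Ordering the shocks in one period.* Let $G$ be a bounded function of the increments $x_1,x_2$ of the two groups of components over one period. Number the groups so that their exponents satisfy $\theta_1\le\theta_2$, and put $b=1/\theta_1-1/\theta_2\ge0$. Let $M_{12}$ be the iterated mean of $G$ with $x_1$ revealed first, and $M_{21}$ the one with $x_2$ revealed first. We claim that
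$$M_{21}\le\mathcal V(G)\le M_{12}. \tag{16}$$

Let $e^\psi$ be the density of the maximizer in (4) for $M_{12}$, and let $e^{\phi(x_1)}$ be its marginal density. Then
$$G-M_{12}=\psi/\theta_2+b\phi .$$
For every $Q$, the right side has mean at most $H/\theta_2+bH_1=H_1/\theta_1+H_2/\theta_2$. By (15), this proves the upper bound.

For $M_{21}$, the corresponding identity is
$$G-M_{21}=\psi/\theta_1-b\phi(x_2).$$
Under $Q=e^\psi P$, the right side has mean at least $H/\theta_1-bH_2=H_1/\theta_1+H_2/\theta_2$. This proves the lower bound.

*Many periods.* Divide the horizon into $m=\lceil C(p\Lambda/\varepsilon)^4\rceil$ equal periods. Let $x_i$ and $z_i$ be the increments of $w^h$ and $w^u$. Let $G(x;z)$ be the value of $\xi$ on the polygon with these increments.

Write $M^{hu}$ for the iterated mean in the order $x_1,z_1,x_2,z_2,\dots$, and $M^{uh}$ for the order $z_1,x_1,z_2,x_2,\dots$. By (16), monotonicity and backward induction, $\mathcal V(G)$ lies between $M^{hu}(G)$ and $M^{uh}(G)$. Put
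$$G'=G(x;0,z_1,\dots,z_{m-1}),\qquad G''=G(x;0,z_2,\dots,z_m).$$
Relabeling the $z_i$ shows that $M^{hu}(G')=M^{uh}(G'')$.

The polygons defining $G$, $G'$ and $G''$ all lie within $3\Omega$ of $w$, where $\Omega=\sup_{|s-t|\le1/m}|w_s-w_t|$. By the reflection principle,
$$P\big(\Omega>\varepsilon/6\Lambda\big)\le Cpm\,e^{-cm\varepsilon^2/(p\Lambda^2)}.$$
With our choice of $m$, any two of $\xi,G,G',G''$ are therefore close. It follows that $|\mathcal V(\xi)-M^{hu}(G)|\le6\varepsilon$.

*Signs.* Write each scalar increment as $m^{-1/2}$ times the normal quantile of a uniform variable. Replace that variable by the midpoint of its dyadic interval of length $2^{-l}$, where $l=\lceil C(1/\varepsilon+\log(pm\Lambda))\rceil$.

Outside an event of probability $2pm2^{-l/2}$, all the uniform variables are at least $2^{-l/2}$ from $0$ and $1$. Each quantile then changes by $O(2^{-l/2})$. So the resulting function $g$ of $N=pml$ binary digits is close to $G$, even after the vertices are rounded to polynomially many bits.

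Consecutive steps of (3) with the same exponent combine into one step. Hence $M^{hu}(g)$ is an iterated mean over these $N$ signs. The total error is at most $8\varepsilon$, and we finish by rescaling $\varepsilon$.

QED.
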